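# The Price of Confidence in Zeroth-Order Optimization with Bounded Hessian Trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oblivious sketching minimizes a strongly convex quadratic from function values at a cost governed by the trace of the Hessian, and does so with high probability. We ask how small the failure probability $\delta$ can be made for a given number of queries. For Hessians with $I\preceq A\preceq\kappa I$ and $\operatorname{tr}A\le\tau$, where $2d\le\tau\le\min\{d\kappa,d^3\}$, we prove that the optimal query complexity is

$$\tilde\Theta\Big(\sqrt{d\tau}+\min\Big\{\log\frac1\delta,\ d\sqrt\kappa,\ d\tau^{1/3}\Big\}\Big)\qquad\text{for every }\delta\in[0,1/3].$$

The main step is a lower bound on failure probability. Until its budget $Q$ approaches the cost of finite-difference conjugate gradients, every adaptive algorithm fails on some quadratic with probability at least $\exp(-O(Q\log^5d))$, although all values are exact. The proof constructs one random Hessian that can imitate every suitably bounded Hessian on every $Q$-dimensional space of measurements.

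**Key words:** zeroth-order optimization, randomized sketching, high-probability complexity, lower bounds

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^d}\ \phi(x)=\tfrac12x^\top Ax-b^\top x+\phi(0),\tag{1}$$

where only values of $\phi$ can be observed. We scale the strong convexity parameter to one, and let $\kappa$ and $\tau$ bound the largest eigenvalue and the trace of $A$.

Ye, Chang and Chen (2025) write both finite differences (FD) and random finite differences (RFD) as $SS^\top\nabla\phi(x)$ for a $d\times\ell$ matrix $S$. For Gaussian and Rademacher sketches, their Corollary 1 gives accuracy $\epsilon$ with probability $1-\delta$ after $\tilde O((\tau+\ell\kappa)\log\frac1\epsilon)$ queries. It requires $\ell\gtrsim\log\frac1\delta$, so confidence costs $\kappa\log\frac1\delta$ in this analysis. FD methods never fail, but pay for $d$ directions at every iteration. This raises two questions.

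- How many queries does it really take to reduce the failure probability of an RFD method?
- Can an algorithm be polynomially cheaper than FD and still have a failure probability that is far smaller than exponential in its budget?

The second question is specific to exact values. With noisy observations, a likelihood ratio limits the evidence that each query supplies. No such limit is apparent here, since one generic query distinguishes any finite set of quadratics with probability one. Nothing in the existing bounds prevents $\tilde O(d)$ queries from giving $\delta=\exp(-d^{3/2})$ when $\tau=2d$.

We show that, up to logarithmic factors, confidence costs an additive $\log\frac1\delta$, and that the answer to the second question is no.

### 1.1. Related Work

Trace-dependent rates in expectation were obtained for Gaussian RFD by Yue et al. (2023), whose accelerated method already has the order $\sqrt{d\tau}$. Lee and Sidford (2013) obtained that order for coordinate descent. High-probability upper bounds appear in Ye, Chang and Chen (2025) and, for the two-point method with dimension-dependent rates, in Ye (2026). The iteration count $\tau^{1/3}$ for conjugate gradients follows from the analysis of outlying eigenvalues by Axelsson and Lindskog (1986). Liu et al. (2023) study the corresponding gradient complexity.

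Known lower bounds concern the two ends of the range of $\delta$. At $\delta=1/3$, Dorn et al. (2026) prove $\Omega(d\min\{d,\sqrt\kappa\})$ for quadratics. We use their theorem for the term $\sqrt{d\tau}$. At $\delta=0$, Wu et al. (2026) treat smooth strongly convex functions. Peng, Tang and Jia (2026) separate deterministic from randomized methods under a trace bound, for nonconvex functions. Both papers fix one hidden direction after each batch of $\Theta(d)$ queries, as we do, but they hide it behind nonquadratic gates. To our knowledge, no previous lower bound for (1) with exact values grows with $\log\frac1\delta$.

### 1.2. Contributions

- **A limit on the reliability of every algorithm.** Theorem 2 gives failure probability at least $\exp(-O(Q\log^5d))$. It covers adaptive sketches, learned preconditioners and arbitrary linear measurements of $A$.
- **The complexity at every confidence level.** Theorem 1 has the confidence term $40\log\frac1\delta$, with no factor depending on $d$, $\kappa$, $\tau$ or $\epsilon$. Corollary 1 shows that the better of this method and conjugate gradients is optimal up to logarithms.
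- **An oblivious random Hessian.** Lemma 6 gives one distribution that reproduces any $Q$ measurements of any matrix in a spectral-norm ball with probability $\exp(-\tilde O(Q))$.

## 2. Problem Setting and Challenges

### 2.1. Notations

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices with $\langle X,Y\rangle=\operatorname{tr}(XY)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a unit vector $z$, put $P_z=I-zz^\top$.

For a subspace $\mathcal V\subseteq\mathbb S$, let $\mathcal P_{\mathcal V}$ be the orthogonal projection onto it. We write $X\equiv_{\mathcal V}Y$ if $X-Y\perp\mathcal V$, so that measurements in $\mathcal V$ cannot distinguish $X$ from $Y$. For symmetric $D$,

$$X\equiv_{D\mathcal VD}Y\quad\Longrightarrow\quad DXD\equiv_{\mathcal V}DYD.\tag{2}$$

Given an orthonormal basis $(M_a)$ of $\mathcal V$ and $G\in\mathbb R^{d\times n}$, define

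$$\operatorname{Lev}(\mathcal V)=\sum_aM_a^2,\qquad \rho_{\mathcal V}(G)=\max\{\|MG\|_F:\ M\in\mathcal V,\ \|M\|_F\le1\}.$$

The leverage matrix $\operatorname{Lev}(\mathcal V)$ is independent of the basis, increases with $\mathcal V$, and has trace $\dim\mathcal V$.

Let $\Lambda_t$ be the $t\times t$ tridiagonal matrix with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. Then $0\preceq\Lambda_t\preceq4I$. The letters $c,C$ denote positive absolute constants, and tildes hide powers of $\log(d/\epsilon)$.

### 2.2. Assumptions

**Assumption 1.** The objective lies in the class $\mathcal F$ of quadratics (1) with $I\preceq A\preceq\kappa I$ and $\operatorname{tr}A\le\tau$. The dimension exceeds an absolute constant, and $2d\le\tau\le\min\{d\kappa,d^3\}$.

A trace bound above $d\kappa$ is redundant. At $\tau=d^3$, our lower bound reaches $\tilde\Omega(d^2)$, the cost of recovering $\phi$ completely.

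**Assumption 2.** Values are exact. An algorithm knows the parameters and has a fixed query budget. Its queries and output are Borel functions of a random seed and the previous answers.

An output $\hat x$ is *$\epsilon$-accurate* if $\phi(\hat x)-\min\phi\le\epsilon(\phi(0)-\min\phi)$. Throughout, $0<\epsilon\le1/10$. Let $Q^*(\epsilon,\delta)$ be the least budget that achieves this with probability at least $1-\delta$ on every $\phi\in\mathcal F$. Put

$$Q_0=d\min\{\sqrt\kappa,\tau^{1/3}\}.$$

Assumption 1 gives $\sqrt{d\tau}\le Q_0\le d^2$.

### 2.3. Small Failure Probabilities and Their Challenges

A resisting oracle defeats an algorithm after its seed is fixed. To bound $\delta$, we need one distribution of objectives that works for all seeds. Our resisting oracle produces a full-rank matrix that depends on the seed. Guessing this matrix entry by entry has probability $\exp(-\Theta(d^2\log d))$, which is far too small when $Q\ll d^2$.

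It is enough to reproduce the $Q$ measurements that the algorithm actually makes. However, the distribution must be chosen before those measurements are known, and its samples must be positive definite with small trace. A rank of about $Q/d$ has the right number of parameters, but cannot reproduce a nonsingular $\sqrt Q\times\sqrt Q$ block. Section 4 resolves this by adding Wishart matrices of many different ranks.

## 3. Convergence Analysis with an Additive Confidence Term

Ye, Chang and Chen observe that the values used in a central difference also estimate curvature. With one direction, this gives exact line search, as in random pursuit (Stich, Müller and Gärtner 2013). We place it inside an accelerated proximal scheme (Frostig et al. 2015; Lin, Mairal and Harchaoui 2015) and verify each inner solve by FD. The outer analysis is an inexact Chebyshev argument in the style of Golub and Overton (1988). These ingredients are standard.

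**Algorithm 1.** Set $\nu=\tau/d$, $T=\lceil C\sqrt\nu\log(\nu/\epsilon)\rceil$ and $\zeta=1/(6T^2\sqrt d)$. Define $\alpha>0$ by $\cosh\alpha=1+1/\nu$, and let $x_{-1}=x_0=0$. For $t=0,\dots,T-1$:

1. Put $\psi(x)=\phi(x)+\frac\nu2\|x-x_t\|^2$ and $p=x_t$.
2. Compute $\nabla\psi(p)$ from $2d$ values. If $\|\nabla\psi(p)\|\le\zeta\|\nabla\psi(x_t)\|$, go to step 4.
3. Perform the following update $d$ times with independent $s\sim N(0,I)$, then return to step 2:
$$p\leftarrow p-\frac{\psi(p+s)-\psi(p-s)}{2[\psi(p+s)+\psi(p-s)-2\psi(p)]}\,s.$$
4. Set $x_{t+1}=(1+e^{-2\alpha})p-e^{-2\alpha}x_{t-1}$.

Output $x_T$.

**Lemma 1.** With probability at least $1-\delta$, Algorithm 1 stops within $CTd\log(dT)+40\log\frac1\delta$ queries.

**Theorem 1.** Whenever Algorithm 1 stops, its output is $\epsilon$-accurate. Moreover,

$$Q^*(\epsilon,\delta)\le\min\Big\{C\sqrt{d\tau}\log^2\frac d\epsilon+40\log\frac1\delta,\ \ CQ_0\log\frac1\epsilon\Big\}.$$

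Unlucky directions can only delay the algorithm. All iterations draw on one reserve of queries, so confidence is paid for once.

## 4. Lower Bound Analysis for the Failure Probability

### 4.1. Hiding Matrices from Linear Measurements

The first lemma spreads the leverage of any measurement space by shrinking a few directions. It is a variant of Forster's transform and operator scaling (Forster 2002; Gurvits 2004).

**Lemma 2.** If $\dim\mathcal V\le q$ and $\theta>0$, there is $0\preceq D\preceq I$ with $\operatorname{rank}(I-D)\le q/\theta$ and $\operatorname{Lev}(D\mathcal VD)\preceq\theta I$.

A space of small leverage sees little of a Gaussian matrix.

**Lemma 3.** Let $\operatorname{Lev}(\mathcal U)\preceq\theta I$. Let $G$ have $n\le d^{100}$ independent $N(0,\Pi)$ columns, where $\Pi$ is an orthogonal projector. For every fixed $H\in\mathbb R^{d\times n}$:

- (a) $\mathbb E\rho_{\mathcal U}(G)\le C\sqrt{(\theta+n)\log d}$.
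- (b) $\mathbb E\|\mathcal P_{\mathcal U}(HG^\top+GH^\top)\|\le C\rho_{\mathcal U}(H)\sqrt{\theta\log d}$.
- (c) $\mathbb E\|\mathcal P_{\mathcal U}(GG^\top-n\Pi)\|\le C\sqrt{\theta(\theta+n)}\log d$.
- (d) $\mathbb E\|\mathcal P_{\mathcal U}(GG^\top-n\Pi)\|_F^2\le2n\dim\mathcal U$.

A lightly measured row can be removed without changing any measurement.

**Lemma 4.** Let $z$ be a unit vector with $\rho_{\mathcal U}(z)\le1/2$. There is a linear map $\mathcal C=\mathcal C_{\mathcal U,z}$ on $\mathbb S$ such that $\mathcal C(X)z=0$, $\mathcal C(X)\equiv_{\mathcal U}X$, and

$$\mathcal C(X)-P_zXP_z\in P_z\mathcal UP_z,\qquad\|\mathcal C(X)-P_zXP_z\|_F\le3\rho_{\mathcal U}(z)\|Xz\|.$$

In particular, $\mathcal C$ increases each of the two matrix norms by a factor of at most $3$.

These tools let a resisting oracle (Nemirovski and Yudin 1983) grow the classical tridiagonal instance (Nesterov 2003) while a bounded matrix $E$ keeps all previous answers valid.

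**Lemma 5.** There is an absolute constant $c_1>0$ with the following property. Let $m=\lfloor10^{-4}d\rfloor$, let $k\ge2$ be even, and suppose

$$\omega:=\frac{c_1d}{k\log d}\ge1,\qquad0\le\beta\le2\omega.$$

A deterministic oracle can answer up to $mk/2$ matrices $M_a\in\mathbb S$, one at a time, with numbers $v_a$ so that the following holds. For every $\hat x$ given afterwards, there are $U=[u_1,\dots,u_k]$ with orthonormal columns and $E\in\mathbb S$ such that, with $P=I-UU^\top$,

$$u_1=e_1,\qquad\hat x\perp u_j\ \ (j>k/2),\qquad E=PEP,\qquad\|E\|\le1,$$

$$v_a=\langle M_a,\ \omega U\Lambda_kU^\top+\beta P+E\rangle\quad\text{for all }a.$$

The proof modifies $E$ only on eigenspaces where it is still small, an idea familiar from partial coloring (Lovett and Meka 2015).

### 4.2. An Oblivious Random Hessian

The frame $U$ has only $kd$ entries, so it can be guessed. The next lemma removes the need to guess $E$.

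**Lemma 6.** Let $d\le q\le d^2$ and $J=\lceil100\log d\rceil$. There is a random matrix $W\succeq0$, whose law depends only on $d$ and $q$, with the following property. For every $\mathcal V$ with $\dim\mathcal V\le q$ and every $E\in\mathbb S$ with $\|E\|\le1$, the event

$$\|\mathcal P_{\mathcal V}(W-JI-E)\|_F\le d^{-20},\qquad\operatorname{tr}W\le Cd\log^2d,\qquad\|W\|\le C\frac{d^2}q\log^2d\tag{3}$$

has probability at least $\exp(-Cq\log^5d)$.

The matrix $W$ is a sum of $J$ independent Wishart matrices with geometrically increasing numbers of samples. Tilting $n$ samples to absorb a residual of Frobenius norm $r$ costs relative entropy of order $nr^2$. The sampling error visible in $\mathcal V$ has norm of order $\sqrt{q/n}$. Taking $n=\tilde\Theta(q/r^2)$ therefore shrinks the residual at cost $\tilde O(q)$, at every scale. Lemma 2 ensures that the next covariance remains positive definite.

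### 4.3. Optimal Query Complexity

**Theorem 2.** Let $d\le Q\le cQ_0/\log^2d$. For every randomized algorithm with $Q$ queries, there is $\phi\in\mathcal F$ such that

$$\Pr\big[\hat x\text{ is not }\tfrac1{10}\text{-accurate}\big]\ge\exp(-CQ\log^5d).$$

This holds even if $b=e_1$ and $\phi(0)=0$ are known and each query returns $\langle M,A\rangle$ for an arbitrary chosen $M\in\mathbb S$.

**Corollary 1.** For every $\delta\in[0,1/3]$,

$$Q^*(\epsilon,\delta)=\tilde\Theta\Big(\sqrt{d\tau}+\min\Big\{\log\frac1\delta,\ d\sqrt\kappa,\ d\tau^{1/3}\Big\}\Big).$$

**Remark 1.** Let $\delta^*(Q)$ be the optimal failure probability with budget $Q$. For $C\sqrt{d\tau}\log^2(d/\epsilon)\le Q\le cQ_0/\log^2d$, the two theorems give

$$\exp(-CQ\log^5d)\le\delta^*(Q)\le\exp(-Q/80).$$

Once $Q\ge CQ_0\log\frac1\epsilon$, we have $\delta^*(Q)=0$. Thus the transition from exponentially small failure to certainty occurs within a polylogarithmic factor of the budget.

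**Remark 2.** Take $\tau=2d$, $\kappa=d$ and $\delta=\exp(-d^a)$. Up to logarithms, the optimal complexity is $d$ for $0<a\le1$, is $d^a$ for $1\le a\le4/3$, and is $d^{4/3}$ afterwards. The bound of Ye, Chang and Chen is $d^{1+a}$.

**Remark 3.** Quadratics have constant Hessians, and zero noise is bounded noise. Theorem 2 therefore also applies to the noisy and Hessian-Lipschitz classes of Ye, Chang and Chen. It applies to their Hessian-aware method when the queries used to build the preconditioner are counted.

## 5. Conclusion

For quadratics with bounded trace, each additional query buys between a constant and a polylogarithmic amount of $\log\frac1\delta$, until conjugate gradients become affordable. We have not determined the exact logarithmic factors. Our upper bound is proved only for quadratics with exact values.

## Appendix A. Proof of Lemmas

### A.1. Proof of Lemma 1

The Hessian $H=A+\nu I$ of $\psi$ satisfies $H\succeq\nu I$ and $\operatorname{tr}H\le2d\nu$. A line search decreases $\psi$ by $\langle\nabla\psi(p),s\rangle^2/(2s^\top Hs)\ge0$. Call it *good* if

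$$\langle\nabla\psi(p),s\rangle^2\ge\tfrac14\|\nabla\psi(p)\|^2,\qquad s^\top Hs\le20d\nu.$$

Given the past, these events have probabilities at least $0.6$ and $0.9$. Hence each search is good with conditional probability at least $1/2$.

A good search multiplies $\psi(p)-\min\psi$ by at most $1-1/(80d)$. Since $\|H\|/\nu\le2d$, the test in step 2 passes after $N=\lceil80d\log(2d/\zeta^2)\rceil$ good searches. A whole run thus contains at most $T(N+d)$ good searches.

Let $n=\lceil4T(N+d)+8\log\frac1\delta\rceil$. By the Azuma–Hoeffding inequality, the run reaches $n$ searches with probability at most $e^{-n/8}\le\delta$. Otherwise it uses at most $5n+2dT$ queries. ∎

### A.2. Proof of Lemma 2

Assume $\mathcal V\ne\{0\}$, and let $(B_a)$ be a basis. For $0<\eta<1$, minimize

$$f(\Sigma)=\tfrac12\log\det\big[\operatorname{tr}(B_a\Sigma B_b\Sigma)\big]_{a,b}-\theta\log\det\Sigma$$

over the compact set $\eta I\preceq\Sigma\preceq I$. Let $D=\Sigma^{1/2}$ at a minimizer. A change of basis adds a constant to $f$, so we may take the matrices $M_a=DB_aD$ to be orthonormal. Put $L=\sum_aM_a^2$.

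The derivative of $f$ in the direction $DHD$ is $\langle L-\theta I,H\rangle$. The Karush–Kuhn–Tucker conditions therefore give

$$L-\theta I=Y_--Y_+,$$

where $Y_-,Y_+\succeq0$ are supported on the eigenspaces of $\Sigma$ for $\eta$ and $1$, respectively. Thus $L\succeq\theta I$ on the range of $I-D$. Since $\operatorname{tr}L\le q$, we get $\operatorname{rank}(I-D)\le q/\theta$. If $\Pi$ projects onto the $\eta$-eigenspace, then also $(I-\Pi)L(I-\Pi)\preceq\theta I$.

Let $\eta\to0$ along a sequence on which $D$, $\Pi$ and all $M_a$ converge. Both bounds persist. In the limit, $D\Pi=0$ and $D\mathcal VD\subseteq\operatorname{span}(M_a)$. Hence $\operatorname{Lev}(D\mathcal VD)$ is at most $L$ and vanishes on the range of $\Pi$, so it is at most $\theta I$. ∎

### A.3. Proof of Lemma 3

Let $(M_a)$ be an orthonormal basis of $\mathcal U$.

(a) We have $\rho_{\mathcal U}(G)=\|Z\|$, where $Z$ has columns $\operatorname{vec}(M_aG)$. Moreover,

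$$\mathbb EZ^\top Z=n[\operatorname{tr}(M_a\Pi M_b)]_{a,b}\preceq nI,\qquad\mathbb EZZ^\top=I_n\otimes\sum_aM_a\Pi M_a\preceq\theta I.$$

Apply Lemma 7.

(b) The matrix equals $\sum_a\gamma_aM_a$, where $\gamma_a=2\operatorname{tr}(G^\top M_aH)$. The Gaussian vector $\gamma$ has covariance at most $4\rho_{\mathcal U}(H)^2I$. Rotate the basis to make its coordinates independent. Lemma 7 then applies with $v\le4\rho_{\mathcal U}(H)^2\theta$.

(c) Let $G'$ be an independent copy of $G$. By Jensen's inequality, the expectation is at most $\mathbb E\|\mathcal P_{\mathcal U}(GG^\top-G'G'^\top)\|$. The matrices $G_\pm=(G\pm G')/\sqrt2$ are independent copies of $G$, and

$$GG^\top-G'G'^\top=G_+G_-^\top+G_-G_+^\top.$$

Apply (b) conditionally on $G_+$, and then (a).

(d) For $g\sim N(0,\Pi)$, we have $\operatorname{Var}(g^\top M_ag)=2\|\Pi M_a\Pi\|_F^2\le2$. Sum over $a$ and the columns. ∎

### A.4. Proof of Lemma 4

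Write $\rho=\rho_{\mathcal U}(z)$. The map $X\mapsto P_zXP_z$ is an orthogonal projection on $\mathbb S$, and $\|X-P_zXP_z\|_F^2\le2\|Xz\|^2$. For $M\in\mathcal U$, it follows that

$$\|M\|_F\le\sqrt2\,\|P_zMP_z\|_F\tag{4}$$

and

$$|\langle M,X-P_zXP_z\rangle|\le2\|Mz\|\|Xz\|\le3\rho\|Xz\|\,\|P_zMP_z\|_F.$$

Hence $P_zMP_z\mapsto\langle M,X-P_zXP_z\rangle$ is a well-defined functional on $P_z\mathcal UP_z$, of norm at most $3\rho\|Xz\|$. Let $Y\in P_z\mathcal UP_z$ represent it, and set $\mathcal C(X)=P_zXP_z+Y$. ∎

### A.5. Proof of Lemma 5

Put $\rho=C_0\sqrt{k\log d/d}$, where the absolute constant $C_0\ge1$ is fixed in (5) below. Then $\rho^2\le\omega\rho^2=C_0^2c_1$. All constants $C$ in this proof are independent of $c_1$, so both $\rho$ and $\omega\rho^2$ can be made as small as needed.

**The invariant.** At time $t$, the oracle holds orthonormal columns $U_t=[u_1,\dots,u_t]$, the projector $P^{(t)}=I-U_tU_t^\top$, and

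$$B_t=\omega U_t\Lambda_tU_t^\top+\beta P^{(t)}+E,\qquad E=P^{(t)}EP^{(t)}.$$

It also holds a matrix $D$ and a space $\mathcal V$ containing all earlier queries, with $\dim\mathcal V\le(t-1)(m+1)$. The matrix $B_t$ agrees with all earlier answers. Writing $u=u_t$ and $\mathcal U=D\mathcal VD$, we maintain:

1. $\|E\|_F^2\le9(t-1)\omega$.
2. $0\preceq D\preceq P^{(t-1)}$, $Du=u$ and $\operatorname{rank}(I-D)\le d/10$.
3. $\operatorname{Lev}(\mathcal U)\preceq kI$ and $\rho_{\mathcal U}(u)\le\rho$.
4. $\pm E+\frac16(D^2-uu^\top)\preceq I$.

Since $D^2-uu^\top=DP_uD\succeq0$, condition 4 implies $\|E\|\le1$. Initially take $u_1=e_1$, $E=0$, $D=P^{(0)}=I$ and $\mathcal V=\{0\}$.

At each time $t\le k/2$, the oracle answers up to $m$ queries according to $B_t$. It receives $\hat x$ after the last batch. We now construct time $t+1$ for every $t<k$.

**Step 1: Rescale.** Let $\mathcal V'$ be spanned by $\mathcal V$, the new queries and $E$. Let $\mathcal G$ be spanned by the eigenvectors of $E$ in the range of $P^{(t)}$ whose eigenvalues lie in $[-\frac12,\frac12]$. By condition 1, its codimension is at most $k+36k\omega\le d/20$.

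Apply Lemma 2 inside $\mathcal G$ to the compression of $\mathcal V'$, with $\theta=k$, and extend the result by zero. This gives $0\preceq D'\preceq I$, supported on $\mathcal G$, with $\operatorname{rank}(I-D')\le d/20+m+1\le d/10$. The space $\mathcal U'=D'\mathcal V'D'$ has $\operatorname{Lev}(\mathcal U')\preceq kI$.

**Step 2: Choose the next direction.** Define the linear map

$$Y(z)=\mathcal C_{\mathcal U,u}\big(\mathcal P_{\mathcal U}(uz^\top+zu^\top)\big).$$

Consider the subspace of vectors $z$ satisfying

$$Dz=D'z=z,\qquad D'Ez=Ez,\qquad Y(z)\equiv_{D\mathcal V'D}uz^\top+zu^\top,$$

and also $z\perp\hat x$ if $t\ge k/2$. The equivalence already holds on $\mathcal U$, so it imposes at most $m+1$ conditions. The total codimension is at most $3d/10+m+2\le d/2$. Every such $z$ is orthogonal to $u_1,\dots,u_t$, because $D'z=z$.

Let $\Pi$ project onto this subspace, draw $g\sim N(0,\Pi)$, and put

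$$z=\frac g{\|g\|},\qquad S=\frac{\Pi+\mathcal P_{\mathcal U'}(gg^\top-\Pi)}{\|g\|^2}\equiv_{\mathcal U'}zz^\top.$$

Let $\mathcal Z$ be the orthogonal complement of $P_u\mathcal UP_u$ in $\bar{\mathcal U}=P_uD\mathcal V'DP_u$. Then $\mathbb E\rho_{\mathcal Z}(g)^2\le\dim\mathcal Z\le m+1$.

We have $\|g\|^2\ge d/4$ with probability at least $0.9$. Use Lemma 3 with $n=1$, and apply Markov's inequality six times with failure probability $0.1$ each. For a suitable $C_0$, some $g$ satisfies

$$\rho_{\mathcal U}(z)\le\rho,\qquad\rho_{\mathcal U'}(z)\le\rho,\qquad\rho_{\mathcal Z}(z)\le\tfrac14,\tag{5}$$

$$\|\mathcal P_{\mathcal U}(uz^\top+zu^\top)\|\le C\rho^2,\qquad\|S\|\le C\rho^2,\qquad\|S\|_F\le C\rho.$$

Fix this $g$. Condition 3 also gives $\|\mathcal P_{\mathcal U}(uz^\top+zu^\top)\|_F\le2\rho$.

**Step 3: Hide the off-diagonal entry.** For $M\in\mathcal U$, inequality (4) at $u$ and (5) give

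$$\|P_uMP_uz\|\le\|Mz\|\le\sqrt2\rho\|P_uMP_u\|_F.$$

Hence $\rho_{\bar{\mathcal U}}(z)\le\sqrt2\rho+\frac14\le\frac12$, and we may define $Y'=\mathcal C_{\bar{\mathcal U},z}(Y(z))$. Lemma 4 gives $Y'u=Y'z=0$, $\|Y'\|\le C\rho^2$ and $\|Y'\|_F\le C\rho$.

Both $Y'$ and $Y(z)$ annihilate $u$, so their equivalence on $\bar{\mathcal U}$ extends to $D\mathcal V'D$. By (2), the matrix $F=\omega DY'D$ satisfies

$$F\equiv_{\mathcal V'}\omega(uz^\top+zu^\top),\qquad\pm F\preceq\tfrac1{12}(D^2-uu^\top),\qquad\|F\|_F\le C\omega\rho.\tag{6}$$

**Step 4: Hide the diagonal entry.** Put $\gamma=2\omega-\beta\in[0,2\omega]$ and $K=E-P_zEP_z$. Then $P_zKP_z=0$ and $\|Kz\|\le1$. Also $D'KD'=K$, since $D'$ fixes $z$ and $Ez$. By Lemma 4 and (2), the matrix $Z=D'\mathcal C_{\mathcal U',z}(K-\gamma S)D'$ satisfies

$$Z\equiv_{\mathcal V'}K-\gamma zz^\top,\qquad\pm Z\preceq(3\rho+C\omega\rho^2)D'^2\preceq\tfrac1{12}D'^2,\qquad\|Z\|_F\le C\omega\rho.\tag{7}$$

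**Step 5: Restore the invariant.** Set $u_{t+1}=z$ and $E'=P_zEP_z+F+Z$. Each summand annihilates $u_1,\dots,u_{t+1}$. By (6) and (7),

$$B_{t+1}-B_t=-\omega(uz^\top+zu^\top)+\gamma zz^\top-K+F+Z\equiv_{\mathcal V'}0.$$

Thus all answers remain valid. Conditions 2 and 3 hold for $D'$ by Step 1 and (5).

Since $E\in\mathcal V'$ and $Eu=0$, the last display gives $\langle E,E'-E\rangle=-\gamma z^\top Ez$. Therefore

$$\|E'\|_F^2\le\|E\|_F^2+4\omega+(\sqrt2+C\omega\rho)^2\le\|E\|_F^2+9\omega,$$

which is condition 1.

Finally, $I\mp E\succeq\frac12D'^2$ by the choice of $\mathcal G$. Averaging this with condition 4 gives

$$I\mp E\succeq\tfrac1{12}(D^2-uu^\top)+\tfrac14D'^2.$$

Together with (6) and (7), this yields $\pm(E+F+Z)+\frac16D'^2\preceq I$. Multiplying by $P_z$ on both sides proves condition 4 at time $t+1$.

The state at time $k$ has all the claimed properties. ∎

### A.6. Proof of Lemma 6

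For $0\le j\le J$, put

$$r_j=(3/4)^j\sqrt d,\qquad\theta_j=64J^2q/r_j^2,\qquad n_j=\lceil C_1\theta_j\log^2d\rceil,$$

where $C_1$ is a large absolute constant. Then $q/d\le n_j\le d^{100}$ and $r_J\le d^{-28}$. Let $G_j$ be independent standard Gaussian $d\times n_j$ matrices, and define

$$W_j=G_jG_j^\top/n_j,\qquad W=\sum_{j<J}W_j.$$

Fix $\mathcal V$ and $E$. Call $(G_0,\dots,G_{j-1})$ *good* if two conditions hold. First, $\operatorname{tr}W_i\le10Jd$ and $\|W_i\|\le400Jd^2/q$ for all $i<j$. Second, there are $E_j,\Delta_j\in\mathbb S$ with

$$jI+E-\sum_{i<j}W_i\equiv_{\mathcal V}E_j+\Delta_j,$$

$$-I\preceq E_j\preceq(j+1)I,\qquad\|E_j\|_F\le r_j,\qquad\|\Delta_j\|_F\le jd^{-30}.$$

The good sequences of each length form a closed set. The empty sequence is good, and a good sequence of length $J$ satisfies (3). It suffices to show that every good sequence of length $j<J$ has a good extension with probability at least $\exp(-Cq\log^4d)$. Fix such a sequence, and drop the index on $r,\theta,n$.

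**A tilted law that usually succeeds.** Put $H=I+E_j/2$ and $R=H^{1/2}$, so that $\frac12I\preceq H\preceq JI$. Apply Lemma 2 to $R\mathcal VR$ with parameter $\theta$, obtaining $D$. Let $\mathcal U=DR\mathcal VRD$.

For a standard Gaussian $d\times n$ matrix $\Xi$, put $N=\mathcal P_{\mathcal U}(\Xi\Xi^\top/n-I)$. By Lemma 3(c,d), the standard bound $\mathbb E\|\Xi\|\le\sqrt d+\sqrt n$, and Markov's inequality, with probability at least $1/2$ we have

$$\|N\|\le1,\qquad\|N\|_F\le\sqrt{q/\theta},\qquad\|\Xi\|_F^2\le10dn,\qquad\|\Xi\|\le10(\sqrt d+\sqrt n).\tag{8}$$

On this event, define

$$E_{j+1}=I+E_j-RD(I+N)DR=\tfrac12E_j+R(I-D^2)R-RDNDR.$$

Since $0\preceq RD(I+N)DR\preceq2H$, the first expression gives $-I\preceq E_{j+1}\preceq I+E_j$. Since $\operatorname{rank}(I-D^2)\le q/\theta$, the second gives

$$\|E_{j+1}\|_F\le r/2+2J\sqrt{q/\theta}=3r/4.$$

Let $\eta=d^{-40}$ and $D_\eta=D+\eta(I-D)$. The tilted law is that of $G_j=RD_\eta\Xi$. By (2),

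$$RD(I+N)DR\equiv_{\mathcal V}RD\,\Xi\Xi^\top DR/n.$$

Under (8), the right side differs from $W_j$ by at most $20J\eta d\le d^{-30}$ in Frobenius norm. This difference is absorbed into $\Delta_{j+1}$. The bounds on $\operatorname{tr}W_j$ and $\|W_j\|$ also follow from (8). The extension is therefore good with tilted probability at least $1/2$.

**The cost of the tilt.** Each tilted column has covariance $\Sigma=RD_\eta^2R\preceq H$. Using $x-\log(1+x)\le x^2$ for $x\ge-1/2$, we get

$$\operatorname{tr}\Sigma-d-\log\det\Sigma\le(\operatorname{tr}H-d-\log\det H)+\frac{2q}\theta\log\frac1\eta\le\frac{r^2}4+\frac{80r^2\log d}{64J^2}\le r^2.$$

The relative entropy of the tilted law with respect to the standard law is thus $\mathrm{KL}\le nr^2/2\le Cq\log^4d$.

If the good event has standard probability $p$, the data processing inequality gives $\mathrm{KL}\ge\frac12\log\frac1p-\log2$. Hence $p\ge\exp(-Cq\log^4d)$. Multiplying over the $J$ stages proves the lemma. ∎

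## Appendix B. Proof of Theorems and Corollaries

### B.1. Proof of Theorem 1

Let $x^*$ minimize $\phi$, and write $\|x\|_A^2=x^\top Ax$. The minimizer of $\psi$ is $p^*=x^*+\nu(A+\nu I)^{-1}(x_t-x^*)$. The test in step 2 ensures

$$\|p-p^*\|_A^2\le\frac{\|\nabla\psi(p)\|^2}\nu\le\frac{\zeta^2\tau}\nu\|x_t-x^*\|_A^2=\frac{\|x_t-x^*\|_A^2}{36T^4}.$$

Put $w_t=e^{\alpha t}(x_t-x^*)$ and $X=(\nu+1)(A+\nu I)^{-1}$. Since $2\cosh\alpha\le3$,

$$w_{t+1}=2Xw_t-w_{t-1}+\xi_t,\qquad\|\xi_t\|_A\le\frac{\|w_t\|_A}{2T^2}.$$

In terms of the Chebyshev polynomials $\mathsf U_t$ of the second kind,

$$w_t=\mathsf U_t(X)w_0-\mathsf U_{t-1}(X)w_{-1}+\sum_{i<t}\mathsf U_{t-1-i}(X)\xi_i.$$

The matrix $X$ commutes with $A$ and has spectrum in $[0,1]$, where $|\mathsf U_t|\le t+1$. Therefore $w_{\max}=\max_{0\le t\le T}\|w_t\|_A$ satisfies $w_{\max}\le(2T+1)\|w_0\|_A+w_{\max}/2$. It follows that

$$\|x_T-x^*\|_A\le6Te^{-\alpha T}\|x^*\|_A\le\sqrt\epsilon\,\|x^*\|_A,$$

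because $\alpha\ge\nu^{-1/2}$. This is $\epsilon$-accuracy. Truncating the run at the budget in Lemma 1 proves the first bound.

For the second bound, run conjugate gradients with exact FD, at $O(d)$ queries per iteration. The usual estimate gives $O(\sqrt\kappa\log\frac1\epsilon)$ iterations.

Also, for $j<d$, all but the $j$ largest eigenvalues $\lambda_1,\dots,\lambda_j$ lie in $[1,\tau/j]$. The polynomial $\prod_{i\le j}(1-x/\lambda_i)$ vanishes on those $j$ eigenvalues and has modulus at most one on the rest. Multiply it by the degree-$j$ Chebyshev residual polynomial for $[1,\tau/j]$. The polynomial optimality of conjugate gradients then gives relative error at most $4\exp(-4j^{3/2}/\sqrt\tau)$ after $2j$ iterations. Since $d$ iterations give the exact solution, $O(\tau^{1/3}\log\frac1\epsilon)$ iterations always suffice. ∎

### B.2. Proof of Theorem 2

Let $\phi_A(x)=\frac12x^\top Ax-e_1^\top x$. Its value at $x$ is determined by $\langle xx^\top,A\rangle$, so it suffices to treat linear measurements.

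Take $m,\omega$ from Lemma 5 with $k=2\lceil Q/m\rceil$, and take $J$ from Lemma 6. Then $k=\Theta(Q/d)$. If the constant $c$ in the theorem is small enough, then $\omega\ge J$, and Lemma 5 applies with $\beta=J$. Put $h=k^2/\omega\le d^2$ and $\sigma=d^{-4}$.

**The distribution.** Draw three independent objects:

- $\tilde U\in\mathbb R^{d\times k}$, with independent uniform unit columns;
- $W$ from Lemma 6, with $q=Q$;
- a standard Gaussian element $\Gamma$ of $\mathbb S$.

With $\tilde P=I-\tilde U\tilde U^\top$, set

$$A_0=(1+1/d)I+k^2\tilde U\Lambda_k\tilde U^\top+h\tilde PW\tilde P,\qquad A=A_0+\sigma\Gamma.$$

This distribution depends only on $d$ and $Q$.

Fix the seed of the algorithm. Apply Gram–Schmidt to its queries, replacing redundant ones by new directions. We may then assume that, for every transcript $y\in\mathbb R^Q$, the measurements $M_a=M_a(y_1,\dots,y_{a-1})$ are orthonormal. Adaptive orthonormal measurements of $\Gamma$ are independent standard Gaussians. Given $A_0$, the transcript therefore has density

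$$p(y\mid A_0)=\prod_{a=1}^Q\frac1{\sigma\sqrt{2\pi}}\exp\Big(-\frac{(y_a-\langle M_a,A_0\rangle)^2}{2\sigma^2}\Big).$$

Call $(A_0,y)$ *bad* if every $A'\in\mathbb S$ with $\|A'-A_0\|_F\le d^{-2}$ has two properties: $\phi_{A'}\in\mathcal F$, and $\hat x(y)$ is not $\frac1{10}$-accurate for $\phi_{A'}$. This is a Borel condition, and

$$\Pr[\text{bad}]=\int\Psi(y)\,dy,\qquad\Psi(y)=\mathbb E_{A_0}\big[\mathbf 1_{\rm bad}\,p(y\mid A_0)\big].$$

**Transcripts that follow the oracle.** Given $y$, feed $M_1,M_2,\dots$ to the oracle of Lemma 5, obtaining answers $v_a$. Call $y$ *admissible* if

$$|y_a-(1+1/d)\operatorname{tr}M_a-hv_a|\le\sigma/2\quad\text{for all }a.\tag{9}$$

Fix an admissible $y$, and let $U,P,E$ be the oracle's output for $\hat x(y)$. Consider the event that $\|\tilde U-U\|_F\le d^{-20}$ and that (3) holds for $E$ and $\mathcal V=\operatorname{span}(PM_aP)$.

A spherical cap of Euclidean radius $r\le1$ has measure at least $(r/3)^d$. The event therefore has probability at least

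$$(d^{-21}/3)^{dk}\exp(-CQ\log^5d)\ge\exp(-C'Q\log^5d).\tag{10}$$

On this event, put $A^\circ=I+k^2U\Lambda_kU^\top+hPWP$. By (3) and $h=k^3\log d/(c_1d)$,

$$\|A^\circ\|\le Ck^2\log^3d,\qquad\operatorname{tr}A^\circ\le d+Ck^3\log^3d,\tag{11}$$

$$\|A_0-I/d-A^\circ\|_F\le C(k^2+h\|W\|)d^{-20}\le d^{-16}.\tag{12}$$

Lemma 5 and (3) also give

$$|\langle M_a,A^\circ\rangle-\operatorname{tr}M_a-hv_a|=h|\langle PM_aP,\ W-JI-E\rangle|\le d^{-18}.$$

Together with (9) and (12), this shows $|y_a-\langle M_a,A_0\rangle|\le\sigma$ for all $a$. Hence

$$p(y\mid A_0)\ge(5\sigma)^{-Q}.\tag{13}$$

**These pairs are bad.** If $\|A'-A_0\|_F\le d^{-2}$, then (12) gives

$$I\preceq A^\circ\preceq A'\preceq A^\circ+\tfrac2dI\preceq(1+\tfrac2d)A^\circ.$$

Recall that $k\le C\min\{\sqrt\kappa,\tau^{1/3}\}/\log^2d$ and $\tau\ge2d$. For large $d$, (11) therefore implies $\phi_{A'}\in\mathcal F$.

Let $a_t=e_1^\top(I+k^2\Lambda_t)^{-1}e_1$. The matrix $A^\circ$ is block diagonal with respect to the range of $U$ and its complement, and the linear term is $u_1$. Since $\hat x\perp u_j$ for $j>k/2$,

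$$\phi_{A'}(\hat x)\ge\phi_{A^\circ}(\hat x)\ge-\frac{a_{k/2}}2,\qquad\min\phi_{A'}\le-\frac{a_k}{2(1+2/d)}.$$

By Lemma 8, the relative error is at least $1-\frac56(1+2/d)>\frac1{10}$. Thus $(A_0,y)$ is bad.

**Integration.** By (10) and (13), every admissible $y$ satisfies

$$\Psi(y)\ge(5\sigma)^{-Q}\exp(-C'Q\log^5d).$$

Condition (9) places $y_a$ in an interval of length $\sigma$ determined by $y_1,\dots,y_{a-1}$. Integrate $\Psi$ successively in $y_Q,\dots,y_1$, using this interval at every admissible prefix. Only $\Psi$ needs to be measurable for this argument. We obtain

$$\Pr[\text{bad}]\ge5^{-Q}\exp(-C'Q\log^5d).$$

Gaussian concentration gives $\Pr[\|\sigma\Gamma\|_F>d^{-2}]\le e^{-d^4/8}$. This is less than half the preceding bound, since $Q\le d^2$. For every seed, the event that $\phi_A\in\mathcal F$ and the algorithm fails thus has probability at least $\exp(-CQ\log^5d)$. Averaging over the seed and exchanging expectations yields the required objective. ∎

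### B.3. Proof of Corollary 1

The upper bound follows from Theorem 1.

For the lower bound, let $\nu=\tau/d\le d^2$. The class $\mathcal F$ is invariant under translations and contains all quadratics with $I\preceq A\preceq\nu I$. If such a quadratic has $\|x^*\|\le1$, its initial gap is at most $\nu/2$.

Restart an optimal algorithm $O(\log d)$ times from the best point found, using one extra query to evaluate each output. With probability at least $2/3$, the gap falls to $1/32$. Lemma 9 therefore gives

$$Q^*(\epsilon,\delta)\ge c\sqrt{d\tau}/\log d.$$

Next let $Q=\max\{Q^*(\epsilon,\delta),d\}$, so that $Q\le CQ^*(\epsilon,\delta)\log d$. Either $Q>cQ_0/\log^2d$, or Theorem 2 gives $\log\frac1\delta\le CQ\log^5d$. In both cases, $Q^*(\epsilon,\delta)=\tilde\Omega(\min\{\log\frac1\delta,Q_0\})$. Combining the two bounds finishes the proof. ∎

## Appendix C. Other Useful Lemmas

**Lemma 7 (Tropp 2015, Theorem 4.1.1).** Let $Z=\sum_i\gamma_iB_i$, with fixed $d_1\times d_2$ matrices $B_i$ and independent standard Gaussians $\gamma_i$. With $v=\max\{\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\}$,

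$$\mathbb E\|Z\|\le\sqrt{2v\log(d_1+d_2)}.$$

**Lemma 8.** For even $k\ge2$, the numbers $a_t=e_1^\top(I+k^2\Lambda_t)^{-1}e_1$ satisfy $a_{k/2}\le\frac56a_k$.

*Proof.* Define $\alpha>0$ by $2\cosh\alpha=2+k^{-2}$, so that $\alpha\le1/k$. Put $y_j=\sinh((t+1-j)\alpha)$. The vector $y=(y_1,\dots,y_t)$ satisfies $(I+k^2\Lambda_t)y=k^2(y_0-y_1)e_1$. Hence

$$1/a_t=k^2\sinh\alpha\,\big(\tanh(\alpha/2)+\coth(t\alpha)\big).$$

With $x=k\alpha/2\le1/2$, we get

$$1-\frac{a_{k/2}}{a_k}\ge\frac{\coth x-\coth2x}{2\coth x}=\frac1{4\cosh^2x}>\frac16.\qquad∎$$

**Lemma 9 (Dorn et al. 2026, Corollary 2.4).** Consider quadratics on $\mathbb R^d$ with $\mu I\preceq A\preceq LI$ and a minimizer of norm at most $R$. Let $0<\varepsilon\le LR^2/32$. A randomized algorithm that attains absolute error $\varepsilon$ with probability at least $2/3$ on each of them needs at least

$$\frac d{4096}\min\Big\{d,\ \sqrt{L/\mu},\ \sqrt{LR^2/\varepsilon}\Big\}$$

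exact function values.
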